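# Logarithms in the Quotient Geometry of Correlation Matrices of Corank Zero, One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of Riemannian logarithms, or minimizing geodesics, between two $m\times m$ correlation matrices of rank $k\ge2$ in Chen's quotient geometry. We show that it is always a nonempty compact real algebraic set. It is a point when $k=m$, and it is finite when $k=m-1$ and the distance is at most 1. Conversely, for large $m$ and up to polynomial isomorphism, every nonempty finite set occurs with $k=m-1$, and every nonempty compact real algebraic set occurs with $k=m-2$. In both cases the two matrices can be arbitrarily close. For $k=m-1$ we also exhibit a pair with $2^{m-1}$ logarithms, and we prove that counting logarithms is #P-hard and that computing the distance to inverse polynomial accuracy is NP-hard.

## 1. Introduction

A correlation matrix of size $m$ and rank $k$ is the Gram matrix of $m$ unit vectors spanning $\mathbb R^k$. Singular ones appear whenever there are fewer independent observations than variables. Interpolating and averaging such matrices relies on the Riemannian logarithm, the initial velocity of a shortest path.

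Chen [5] made the set $\mathrm{Corr}(m,k)$ of these matrices a Riemannian manifold, by dividing the full-rank part of a product of spheres by the orthogonal group. He proved that logarithms exist and proposed gradient descent for computing them. He left their uniqueness and their number open [5, Sections 5.4 and 7].

Two lines of earlier work bear on this question. The first concerns the Bures–Wasserstein geometry of covariance matrices of rank $k$, where the answer is due to Massart and Absil [9] and Thanwerdas and Pennec [16]. There the logarithms of a pair are parametrized by an orthogonal group $\mathcal O(j)$, with $j$ at most the *corank* $m-k$. They form at most two points in corank one and at most two circles in corank two. The second line concerns Chen's geometry itself. Bisson, Loiseaux and Pennec [3] determined its curvature, holonomy and volume measure, and compared its distance with the Bures–Wasserstein distance. To our knowledge, its sets of logarithms have not been described.

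We determine, for each corank, which sets occur between matrices at distance at most 1, as the size $m$ varies. The answer is given below, up to polynomial isomorphism. The distance bound is used only to prove finiteness in corank one, and we do not know whether it is needed there.

| Corank | Sets of logarithms at distance at most 1 |
|---|---|
| $0$ | a point |
| $1$ | exactly the nonempty finite sets |
| any fixed value $\ge2$ | exactly the nonempty compact real algebraic sets |

Our first contribution is to prove the restrictions in this table. The main step is an index bound: at distance at most 1, a symmetric matrix attached to a minimizing geodesic has at most $m-k$ nonpositive eigenvalues. Algebraicity comes from Ax's transcendence theorem [2]. That theorem was used in a similar way to show that Gaussian mixtures have finitely many modes; see [1] and [12], where the idea is attributed to Wang. Corank zero is a simple case of hidden convexity, in the sense of [14].

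Our second contribution is the matching construction. It realizes sets of orthonormal $s$-frames as sets of logarithms in corank $s$, no matter how many equations define them, and $s=2$ suffices to encode every compact real algebraic set. This is a universality theorem in the tradition of Mnëv [11] and of Kapovich and Millson's work on planar linkages [7]. It also applies to Fréchet means of two matrices.

Our third contribution concerns the pairs with which Chen showed that his distance depends on $k$ [5, Appendix B.3]. We find that their logarithms count sign vectors in an eigenspace. This gives $2^{m-1}$ logarithms in corank one, together with the two hardness results. In particular, unless P = NP, the convergence to critical points in [5, Proposition 4.1] cannot be improved to polynomial-time convergence to the distance, by any algorithm. Mixon, Needham and Willey [10] proved NP-hardness of Fréchet means in the orbit space $\mathbb R^n/\pm$, where distances are easy. Here a single distance is hard.

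Section 2 relates logarithms to an alignment problem. Section 3 states the classification and proves the restrictions. Section 4 gives the construction, Section 5 treats counting and computation, and Section 6 lists open questions. The appendices contain quoted tools and two deferred proofs.

### 1.1. Notation

Throughout, $2\le k\le m$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean for vectors and Frobenius for matrices. We write:

- $\Pi^m_k\mathbb S^{k-1}$ for the $m\times k$ matrices of rank $k$ with unit rows;
- $x_i,y_i$ for the rows of $X,Y$, regarded as column vectors;
- $\mathrm{Corr}(m,[k])$ for the correlation matrices of rank at most $k$;
- $\mathrm{St}(n,s)=\{U\in\mathbb R^{n\times s}: U^\top U=I_s\}$;
- $A\oplus B$ for a block diagonal matrix, and $e_i$ for a standard basis vector.

A *polynomial isomorphism* is a bijection such that both it and its inverse are restrictions of polynomial maps.

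## 2. Preliminary

Section 2.1 recalls the quotient geometry. Section 2.2 records estimates for the squared arc length, and Section 2.3 identifies logarithms with optimal alignments.

### 2.1. The quotient geometry

Let $Z_1=XX^\top$ and $Z_2=YY^\top$ with $X,Y\in\Pi^m_k\mathbb S^{k-1}$. Put

$$f(t)=\arccos^2t,\qquad t_i(O)=x_i^\top Oy_i,\qquad \ell(O)=\sum_{i=1}^m f(t_i(O)).$$

Chen's distance $d=d^{\mathrm{orb},k}$ is given by $d(Z_1,Z_2)^2=\min_{O\in\mathcal O(k)}\ell(O)$. We call the minimizers *optimal alignments*, and $t(O)=(t_i(O))_i$ the *cosine vector* of $O$.

The same formula makes $\mathrm{Corr}(m,[k])$ a geodesic space. On $\mathrm{Corr}(m,k)$ it is the Riemannian distance for which $X\mapsto XX^\top$ is a Riemannian submersion. Minimizing geodesics between points of $\mathrm{Corr}(m,k)$ stay in $\mathrm{Corr}(m,k)$ [5, Propositions 3.5 and 5.2].

The set $\mathrm{Log}_{Z_1}(Z_2)$ consists of the initial velocities of the minimizing geodesics from $Z_1$ to $Z_2$, parametrized on $[0,1]$. We identify it with its horizontal lift at $X$.

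### 2.2. The squared arc length

On $(-1,1]$ we have $f'=-2w$, where $w(\cos\theta)=\theta/\sin\theta\ge1$ and $w(1)=1$. The classical series

$$f(t)=\sum_{j\ge1}\frac{2^{j+1}(1-t)^j}{j^2\binom{2j}{j}}$$

shows that $f''$ is strictly decreasing, with $f''(1)=2/3$. Also $f''(0)=2$, so $\gamma:=f''(2/5)/2<1$. Hence

$$f(t')\ge f(t)-2w(t)(t'-t)+\tfrac13(t'-t)^2\qquad(t\in(-1,1],\ t'\in[-1,1]),\tag{2.1}$$

$$f(t')\le f(t)-2w(t)(t'-t)+\gamma(t'-t)^2\qquad(t,t'\in[2/5,1]).\tag{2.2}$$

To a vector $t\in(-1,1]^m$ we attach

$$w_i=w(t_i),\qquad W=\mathrm{diag}(w_i),\qquad M=X^\top WY=\sum_iw_ix_iy_i^\top.\tag{2.3}$$

Note that $\langle M,O\rangle=\sum_iw_it_i(O)$ for every $O$.

### 2.3. Logarithms and alignments

**Proposition 2.1.** *Let $O$ be an optimal alignment and $t=t(O)$. Then all $t_i>-1$, and $S=MO^\top$ is symmetric. The map*

$$O\mapsto W\big(YO^\top-\mathrm{diag}(t)X\big)\tag{2.4}$$

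*is a bijection from the optimal alignments onto $\mathrm{Log}_{Z_1}(Z_2)$. For fixed $t$, it is an injective affine map of $O\in\mathbb R^{k\times k}$.*

*Proof.* Let $\Omega$ be skew-symmetric. If $t_i=-1$, the angle between $x_i$ and $e^{h\Omega}Oy_i$ is $\pi-|h|\|\Omega x_i\|+o(h)$. The other terms of $\ell(e^{h\Omega}O)$ are differentiable at $h=0$. Thus

$$0\le\ell(e^{h\Omega}O)+\ell(e^{-h\Omega}O)-2\ell(O)=-4\pi|h|\sum_{t_i=-1}\|\Omega x_i\|+o(h).$$

As $k\ge2$ and $\Omega$ is arbitrary, no $t_i$ equals $-1$. Differentiating at $h=0$ now gives $\langle S,\Omega\rangle=0$, so $S$ is symmetric.

Since no pair of rows is antipodal, the shortest path from $X$ to $YO^\top$ in the product of spheres is unique, with initial velocity (2.4). It realizes the distance between the two orbits, so it is horizontal and projects to a minimizing geodesic.

Conversely, a minimizing geodesic lifts to a horizontal geodesic of the same length starting at $X$ [13]. The lift ends at $YO^\top$ for some $O$. Its length shows that $O$ is optimal and that the lift is the path just described. Both injectivity claims hold because $Y$ has rank $k$. ∎

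## 3. Sets of logarithms in $\mathrm{Corr}(m,k)$

The classification reads as follows.

**Theorem 3.1.** *For $Z_1,Z_2\in\mathrm{Corr}(m,k)$, the set $\mathrm{Log}_{Z_1}(Z_2)$ is*

1. *a nonempty compact real algebraic set;*
2. *a point, if $k=m$;*
3. *finite, if $k=m-1$ and $d(Z_1,Z_2)\le1$.*

*Conversely, let $V$ be a nonempty compact real algebraic set. There is $k_0$ such that, whenever $k\ge k_0$ and $m\ge k+2$, there are pairs in $\mathrm{Corr}(m,k)$ at arbitrarily small distance whose set of logarithms is polynomially isomorphic to $V$. If $V$ is finite, this also holds for $m=k+1$.*

Sections 3.1–3.3 prove the three restrictions in order. The converse is proved in Section 4.

### 3.1. Algebraicity

The objective $\ell$ is transcendental, but the angles cannot vary along a family of minimizers.

**Proposition 3.2.** *The optimal alignments of a pair $X,Y$ have only finitely many cosine vectors.*

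*Proof.* See Appendix B.1. ∎

For each such vector $t$, the compact algebraic set $\{O\in\mathcal O(k):t(O)=t\}$ consists of optimal alignments. By Proposition 2.1, the logarithms form a finite union of injective affine images of these sets. This proves part 1.

### 3.2. Corank zero

**Proposition 3.3.** *If $k=m$, the convex function $\ell$ has a unique minimizer on the unit ball of the spectral norm, and this minimizer is orthogonal. Hence the logarithm is unique.*

*Proof.* Let $U$ be a minimizer on the ball. Replacing $U$ by $(1-h)U$ decreases each term with $t_i(U)=-1$ by an amount of order $\sqrt h$, and changes the others by $O(h)$. So all $t_i(U)>-1$.

Form $M$ from $t(U)$. First-order optimality says that $U$ maximizes $\langle M,\cdot\rangle$ on the ball. The matrix $M=X^\top WY$ is invertible, so $U$ is its orthogonal polar factor. The minimizers therefore form a convex subset of $\mathcal O(m)$, which must be a point. ∎

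### 3.3. An index bound and corank one

In the Bures–Wasserstein geometry, the analogue of $S$ is positive semidefinite. Here $S$ can have negative eigenvalues, and for nearby points the corank limits their number.

**Proposition 3.4.** *If $d(Z_1,Z_2)\le1$ and $O$ is optimal, then $S=MO^\top$ has at most $m-k$ nonpositive eigenvalues, counted with multiplicity.*

*Proof.* Put $A=W^{1/2}X$ and $B=W^{1/2}YO^\top$. Both have rank $k$, and $S=A^\top B$. We first show that

$$-u^\top Su\le\gamma\min\{\|Au\|^2,\|Bu\|^2\}\qquad(u\in\mathbb R^k).\tag{3.1}$$

We may assume $\|u\|=1$ and $u^\top Su<0$. Let $\alpha_i=\langle x_i,u\rangle$ and $\beta_i=\langle Oy_i,u\rangle$, so that $u^\top Su=\sum_iw_i\alpha_i\beta_i$. The alignment $O'=(I-2uu^\top)O$ has cosines $t_i'=t_i-2\alpha_i\beta_i$. The angles $\theta_i=\arccos t_i$ satisfy $\sum_i\theta_i^2\le1$, so

$$\sum_iw_i(1-t_i')<\sum_iw_i(1-t_i)=\sum_i\theta_i\tan\frac{\theta_i}2\le\tan\frac12<\frac35 .$$

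All terms are nonnegative and $w_i\ge1$. Hence all $t_i$ and $t_i'$ exceed $2/5$, and (2.2) gives

$$0\le\ell(O')-\ell(O)\le4u^\top Su+4\gamma\sum_i\alpha_i^2\beta_i^2.$$

Since $\alpha_i^2,\beta_i^2\le1\le w_i$, this proves (3.1).

Choose a basis $u_1,\dots,u_k$ with $Su_j=\mu_jA^\top Au_j$ and with the vectors $Au_j$ orthonormal. By (3.1), all $\mu_j\ge-\gamma$. By the law of inertia, it suffices to bound the number of $\mu_j\le0$.

Suppose there are more than $m-k$. The range of $A$ has codimension $m-k$, so some nonzero $u=\sum_{\mu_j\le0}c_ju_j$ has $Bu$ in that range. From $A^\top Bu=A^\top A\sum_jc_j\mu_ju_j$ we obtain $Bu=\sum_jc_j\mu_jAu_j$. Therefore

$$\|Bu\|^2=\sum_jc_j^2\mu_j^2\le-\gamma\sum_jc_j^2\mu_j=-\gamma\,u^\top Su\le\gamma^2\|Bu\|^2.$$

This is impossible, because $\gamma<1$ and $Bu\ne0$. ∎

**Proposition 3.5.** *If $k=m-1$ and $d(Z_1,Z_2)\le1$, there are finitely many logarithms.*

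*Proof.* By Proposition 3.2, it suffices to consider the optimal $O$ with one cosine vector $t$. They share the matrix $M$. Fix a polar decomposition $M=HQ$ with $H\succeq0$ and $Q\in\mathcal O(k)$. The symmetric matrix $S=MO^\top$ satisfies $S^2=H^2$ and has at most one nonpositive eigenvalue.

If $S\succeq0$, then $S=H$ has rank at least $k-1$ and $O^\top H=M^\top$. At most two orthogonal matrices satisfy this equation.

Otherwise $H\succ0$ and $S=H(I-2uu^\top)$ for a unit vector $u$. Then $O=(I-2uu^\top)Q$, and $u$ solves

$$2\langle x_i,u\rangle\langle Qy_i,u\rangle=t_i(Q)-t_i\qquad(i=1,\dots,m).$$

Suppose this system has infinitely many solutions. Its homogenization then defines a complex projective variety of positive dimension, which meets the hyperplane at infinity. So some nonzero complex vector annihilates, for each $i$, one of the two linear factors. These factors are real, so a nonzero real vector $v$ does the same. But then

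$$v^\top Hv=v^\top MQ^\top v=\sum_iw_i\langle x_i,v\rangle\langle Qy_i,v\rangle=0,$$

contradicting $H\succ0$. ∎

## 4. Realizing a prescribed set

We now prove the converse in Theorem 3.1. Section 4.1 introduces a class of subsets of $\mathrm{St}(n,s)$, and Section 4.2 realizes them in corank $s$. Section 4.3 shows that $s=2$ is universal. Section 4.4 draws a consequence for Fréchet means.

### 4.1. Admissible sets of frames

A nonempty set $\Sigma\subseteq\mathrm{St}(n,s)$ is *admissible* if it has two properties.

- **(A1)** It is cut out of $\mathrm{St}(n,s)$ by finitely many equations of the forms $a^\top Uv=\tau$ and $a^\top UU^\top b=\tau$, where $a,b\in\mathbb R^n$, $v\in\mathbb R^s$ and $\tau\in\mathbb R$.
- **(A2)** The matrix $I_n$ is a linear combination of matrices $ab^\top$ for which $a^\top UU^\top b$ is constant on $\Sigma$.

We encode a frame $U$ by the orthogonal matrix

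$$R(U)=\begin{pmatrix}-\frac12I_s&\frac{\sqrt3}2U^\top\\[2pt] \frac{\sqrt3}2U&I_n-\frac12UU^\top\end{pmatrix},\qquad \operatorname{tr}(I-R(U))=2s.$$

These matrices have the largest trace among orthogonal matrices with the same leading block. We need a stable form of this fact.

**Proposition 4.1.** *Let $k\ge2s$, and let $K$ be the leading $s\times s$ block of $O\in\mathcal O(k)$. Then*

$$\operatorname{tr}(I-O)\ge2s-\|K+\tfrac12I_s\|^2.$$

*If $K=-\frac12I_s$ and $\operatorname{tr}(I-O)=2s$, then $O=R(U)$ for some $U\in\mathrm{St}(k-s,s)$.*

*Proof.* Write $O=\begin{pmatrix}K&P\\Q&L\end{pmatrix}$. Since $LL^\top=I-QQ^\top$ and $Q^\top Q=I-K^\top K$, the singular values of $L$ are those of $K$ together with $k-2s$ ones. The trace of $L$ is at most their sum, and $\sigma\le\sigma^2+\frac14$ for every real $\sigma$. Hence

$$\operatorname{tr}O\le\operatorname{tr}K+\|K\|^2+\tfrac s4+k-2s=\|K+\tfrac12I_s\|^2+k-2s.$$

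In the stated equality case, $Q=\frac{\sqrt3}2U$ for a frame $U$, and $\operatorname{tr}L$ equals the sum of the singular values of $L$. So $L=(LL^\top)^{1/2}=I-\frac12UU^\top$. Finally, $K^\top P+Q^\top L=0$ gives $P=\frac{\sqrt3}2U^\top$. ∎

### 4.2. The construction

**Proposition 4.2.** *Let $\Sigma\subseteq\mathrm{St}(n,s)$ be admissible. There is $k_0$ such that, whenever $k\ge k_0$ and $m\ge k+s$, there are pairs in $\mathrm{Corr}(m,k)$ at arbitrarily small distance whose set of logarithms is polynomially isomorphic to $\Sigma$.*

The construction uses rows at two scales. Heavy rows fix the leading block of the alignment, and light rows impose the equations of $\Sigma$. We then add columns until the corank is $s$, in such a way that optimal alignments fix all the new coordinates.

*Proof.* **Step 1: the rows.** Let $p=s+n$. Call $(a,b)\in\mathbb R^p\times\mathbb R^p$ *valid* if $a^\top R(U)b$ is constant on $\Sigma$. Each equation in (A1) prescribes the value of $a^\top R(U)b$ for a valid pair.

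The pairs $(e_i,e_j)$ with $i,j\le s$ are valid. Together with (A2), this gives a finite list of valid pairs with $\sum ab^\top=I_p$. For each equation in (A1), append its pair $(a,b)$ and also $(-a,b)$. Let $A',B'$ have the listed vectors as rows, so that $A'^\top B'=I_p$.

Let $A'',B''$ be formed in the same way from the $2s^2$ pairs $(\pm e_i,e_j)$ with $i,j\le s$, so that $A''^\top B''=0$. For $\delta\in(0,\frac12]$, to be chosen last, define the $N\times p$ matrices

$$A_0=\begin{pmatrix}A''\\ \delta A'\end{pmatrix}=[A_c\ \ \delta\hat A],\qquad B_0=\begin{pmatrix}B''\\ \delta B'\end{pmatrix}=[B_c\ \ \delta\hat B].$$

Here $A_c,B_c$ are the first $s$ columns, and $\hat A,\hat B$ do not depend on $\delta$. We have $A_0^\top B_0=\delta^2I_p$. In particular, $\hat A^\top\hat B=I_n$ and $A_c^\top\hat B=0$.

**Step 2: lowering the corank.** We use an oblique version of the Naimark complement of a frame. Since $N\ge p+2s^2$, there is a matrix $A_1$ with $N-p-s$ orthonormal columns, all orthogonal to the columns of $B_0$ and of $A_c$. Put

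$$B_1=A_1-\hat B\hat A^\top A_1,\qquad A=[A_0\ \ A_1],\qquad B=[B_0\ \ B_1].$$

Then $A_1^\top B_0=0$, $A_c^\top B_1=0$, $\hat A^\top B_1=0$ and $A_1^\top B_1=I$. So $A,B\in\mathbb R^{N\times(N-s)}$ satisfy

$$A^\top B=\delta^2I_p\oplus I.$$

Their rows $a_i,b_i$ have norm at most some $\Lambda\ge1$ independent of $\delta$. The numbers $\tau_i=a_i^\top(R(U)\oplus I)b_i$ do not depend on $U\in\Sigma$.

**Step 3: unit rows.** Fix $0<\varepsilon\le1/(2\Lambda)$. For $0\le\rho\le\varepsilon$, set

$$r_i=\sqrt{1-\rho^2\|a_i\|^2},\qquad r_i'=\sqrt{1-\rho^2\|b_i\|^2},\qquad T_i(\rho)=\rho^2\tau_i+r_ir_i'.$$

Then $\frac12\le1-2\varepsilon^2\Lambda^2\le T_i(\rho)\le1$, so $1\le w(T_i(\rho))<2$. By the intermediate value theorem, some $\rho_i\in[\varepsilon/2,\varepsilon]$ satisfies

$$\rho_i^2\,w(T_i(\rho_i))=\varepsilon^2.$$

With $r_i,r_i'$ evaluated at $\rho_i$, define $2N$ pairs of unit vectors in $\mathbb R^{N-s}\oplus\mathbb R^N$:

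$$x_{i,\pm}=(\rho_ia_i,\ \pm r_ie_i),\qquad y_{i,\pm}=(\rho_ib_i,\ \pm r_i'e_i).$$

Let $k_0=2N-s+1$. Given $k\ge k_0$ and $m\ge k+s$, add $k-(2N-s)$ coordinates. Also add $m-2N$ pairs $(e,e)$, where $e$ is one of the new basis vectors and each of these is used at least once. This defines $m\times k$ matrices $X,Y$.

All the matrices $O_U=R(U)\oplus I$ with $U\in\Sigma$ have the same cosine vector $t^*$, with entries $T_i(\rho_i)$ and $1$. Form $M$ from $t^*$. The cross terms cancel between the two signs, and the block of $M$ on $\mathbb R^{N-s}$ is $2\varepsilon^2A^\top B$. The remaining diagonal entries are at least 1. Thus

$$M=\lambda I_p\oplus D,\qquad\lambda=2\varepsilon^2\delta^2,\qquad D\text{ diagonal},\quad D\succeq2\varepsilon^2I.$$

In particular $M$ is invertible, so $X$ and $Y$ have rank $k$.

**Step 4: a global lower bound.** Fix $O^*=O_U$ with $U\in\Sigma$. Let $O\in\mathcal O(k)$ have leading $s\times s$ block $K$. Let $\Pi$ project onto the last $k-p$ coordinates, and put

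$$\Delta=\|t(O)-t^*\|,\qquad\eta=\operatorname{tr}\Pi(I-O)=\tfrac12\|(O-O^*)\Pi\|^2=\tfrac12\|\Pi(O-O^*)\|^2.$$

The diagonal entries of $I-O$ are nonnegative and $\lambda\le\varepsilon^2$. By Proposition 4.1,

$$\langle M,O^*-O\rangle\ge\lambda\big(\operatorname{tr}(I-O)-2s\big)+\varepsilon^2\eta\ge\varepsilon^2\eta-\lambda\|K+\tfrac12I\|^2.$$

Summing (2.1) over the rows gives

$$\ell(O)-\ell(O^*)\ge\tfrac13\Delta^2+2\varepsilon^2\eta-2\lambda\|K+\tfrac12I\|^2.\tag{4.1}$$

For each $i,j\le s$, some pair of rows has the form $x=\rho e_i+\Pi x$, $y=\rho e_j+\Pi y$ with $\rho\ge\varepsilon/2$. Expanding $x^\top(O-O^*)y$ gives

$$\rho^2\,|(K+\tfrac12I)_{ij}|\le\Delta+2\sqrt{2\eta}.$$

Therefore

$$\|K+\tfrac12I\|^2\le c_0(\Delta^2+\eta),\qquad c_0=256s^2\varepsilon^{-4}.\tag{4.2}$$

The constant $c_0$ does not depend on $\delta$. Choose $\delta$ so that $2\lambda c_0\le\min\{1/6,\varepsilon^2\}$. Then (4.1) and (4.2) yield

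$$\ell(O)-\ell(O^*)\ge\tfrac16\Delta^2+\varepsilon^2\eta.$$

**Step 5: the equality case.** Every $O_U$ with $U\in\Sigma$ is thus optimal. Conversely, an optimal $O$ has $\Delta=\eta=0$. So $O=O'\oplus I$ with $O'\in\mathcal O(p)$, and $K=-\frac12I$ by (4.2).

Since $t(O)=t^*$, we have $\langle M,O\rangle=\langle M,O^*\rangle$, that is, $\operatorname{tr}(I-O')=2s$. Proposition 4.1 gives $O'=R(U')$ for some $U'\in\mathrm{St}(n,s)$. On the rows coming from (A1), the equality $t(O)=t^*$ says that $U'\in\Sigma$.

The optimal alignments are therefore exactly the $O_U$ with $U\in\Sigma$. The map $U\mapsto O_U$ is polynomial with a linear inverse, so Proposition 2.1 gives the required isomorphism. The squared distance is at most $2Nf(1-2\varepsilon^2\Lambda^2)$, which tends to zero with $\varepsilon$. ∎

In this construction $S=\lambda R(U)\oplus D$ has exactly $s$ negative eigenvalues. A single frame is an admissible set, so the bound in Proposition 3.4 is attained in every positive corank.

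### 4.3. Universality

The next proposition, combined with Proposition 4.2, completes the proof of Theorem 3.1.

**Proposition 4.3.** *Every nonempty finite set in a Euclidean space is polynomially isomorphic to an admissible set with $s=1$. Every nonempty compact real algebraic set is polynomially isomorphic to an admissible set with $s=2$.*

*Proof.* The equations $u_j^2=1/n$ and $\sum_ju_j=(2-n)/\sqrt n$ define an admissible set of $n$ points in $\mathrm{St}(n,1)$. Finite sets of equal size are polynomially isomorphic by interpolation. This proves the first claim.

Let $V$ be a nonempty compact real algebraic set, scaled to lie in the open unit ball. By Proposition A.4, $1-\|z\|^2=\sum_jh_j(z)^2$ on $V$ for some polynomials $h_j$. Replacing $V$ by the graph of $(h_j)$, we may assume that $V=\{g=0\}$ lies in the unit sphere of $\mathbb R^q$.

Choose $r\ge1$ with $2r\ge\deg g$. Consider the unit vectors

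$$\omega(z)=2^{-r}(1,z)^{\otimes2r}\in\mathbb R^\nu\qquad(z\in V),$$

whose coordinates are indexed by words of length $2r$ in $\{0,\dots,q\}$. Their set is defined by the following equations:

- $\omega$ is a symmetric tensor and $\omega_{0\cdots0}=2^{-r}$;
- $\omega_{Jj}\,\omega_{0\cdots0}-\omega_{J0}\,\omega_{0\cdots0j}=0$ for all words $J$ of length $2r-1$ and all $j$;
- the linear equation in $\omega$ that expresses $g(z)=0$.

Indeed, put $z_j=2^r\omega_{0\cdots0j}$. The first two items force $\omega=2^{-r}(1,z)^{\otimes2r}$, by induction on the number of nonzero letters. Hence $V$ is polynomially isomorphic to

$$\Sigma=\left\{\begin{pmatrix}\omega(z)&0\\0&\omega(z)\end{pmatrix}:z\in V\right\}\subseteq\mathrm{St}(2\nu,2).$$

We check (A1). The vanishing of the off-diagonal blocks is a system of equations $a^\top Uv=0$. Given this, so is the equality of the diagonal blocks: take $a=(e_l,e_l)$ and $v=(1,-1)$. Affine equations in $\omega$ have the form $a^\top Uv=\tau$. For $a=(\alpha,\alpha')$ and $b=(\beta,\beta')$,

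$$a^\top UU^\top b=\langle\alpha,\omega\rangle\langle\beta,\omega\rangle+\langle\alpha',\omega\rangle\langle\beta',\omega\rangle.\tag{4.3}$$

This covers the quadratic equations above.

For (A2), let $\mathcal L$ be the span of the $ab^\top$ for which (4.3) is constant on $\Sigma$. Taking $\alpha'=\beta=0$ or $\alpha=\beta'=0$ shows that $\mathcal L$ contains all block off-diagonal matrices. So whenever (4.3) is constant, $\mathcal L$ contains $\alpha\beta^\top\oplus\alpha'\beta'^\top$. It also contains this matrix with its blocks exchanged, and hence contains

$$Q\oplus Q,\qquad Q=\alpha\beta^\top+\alpha'\beta'^\top.$$

Now regard $\omega(z)$ as the matrix $\chi\chi^\top$, where $\chi=2^{-r/2}(1,z)^{\otimes r}$ is a unit vector. In these matrix coordinates, $\omega_{ij}^2-\omega_{ii}\omega_{jj}=0$ and $(\sum_i\omega_{ii})^2=1$ on $\Sigma$. The corresponding matrices $Q$ add up to

$$\sum_{i,j}\big(e_{ij}e_{ij}^\top-e_{ii}e_{jj}^\top\big)+\Big(\sum_ie_{ii}\Big)\Big(\sum_je_{jj}\Big)^\top=I_\nu.$$

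Thus $I_{2\nu}\in\mathcal L$. ∎

### 4.4. Fréchet mean

Uniqueness of Fréchet means is left aside in [5, Section 4.3]. It can fail badly for two data points.

**Corollary 4.4.** *Let $V$ be a nonempty compact real algebraic set. For all large $m$, there are pairs of arbitrarily close matrices of rank $m-2$ whose set of equally weighted Fréchet means in $\mathrm{Corr}(m,[m-2])$ is homeomorphic to $V$.*

*Proof.* In a geodesic space, the means of two points are the midpoints of the minimizing geodesics between them. Here these geodesics lie in the manifold $\mathrm{Corr}(m,m-2)$. If two of them share a midpoint, the first half of one followed by the second half of the other is minimizing, hence smooth, so the two coincide. The midpoint map is therefore a continuous bijection from the compact set of logarithms onto the set of means. Apply Theorem 3.1. ∎

## 5. Counting and computation in corank one

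Section 5.1 counts the logarithms for a family of pairs taken from [5]. Section 5.2 derives the hardness results.

### 5.1. Chen's example

Let $n=m-2\ge1$ and $k=m-1$. Let $C$ be an $n\times n$ correlation matrix with $C\succeq\lambda I$, where $0<\lambda\le1$. The matrix $G=C^{1/2}$ has unit rows $g_j$. As in [5, Appendix B.3], take

$$X=\begin{pmatrix}-1&0\\1&0\\0&G\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\1&0\\0&G\end{pmatrix}.$$

Thus $Z_1=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\oplus C$ and $Z_2=\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus C$. For $\sigma\in[0,1]$, define

$$\bar t(\sigma)=1-\frac{\lambda(1-\sigma)}n,\qquad\Psi(\sigma)=f(\sigma)+f(-\sigma)+nf(\bar t(\sigma)).$$

The function $\Psi$ is strictly convex, $\Psi'(0)<0$, and $\Psi'(\sigma)\to\infty$ as $\sigma\to1$. It attains its minimum $\Psi_*$ at a unique $\sigma_*\in(0,1)$. Let $\mathcal N$ be the number of $\xi\in\{\pm1\}^n$ with $C\xi=\lambda\xi$.

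**Proposition 5.1.** *We have $d(Z_1,Z_2)^2\ge\Psi_*$, with equality if and only if $\mathcal N>0$. In that case there are exactly $2\mathcal N$ logarithms. In particular, $C=I$ and $\lambda=1$ give $2^{m-1}$ logarithms for every $m\ge3$.*

*Proof.* Write $O\in\mathcal O(n+1)$ as

$$O=\begin{pmatrix}\pm\sigma&*\\ \sqrt{1-\sigma^2}\,u&L\end{pmatrix},\qquad\sigma\in[0,1],\quad\|u\|=1.$$

Then $\ell(O)=f(\sigma)+f(-\sigma)+\sum_{j=1}^nf(t_j)$, where now $t_j=g_j^\top Lg_j$. Put $H=(LL^\top)^{1/2}=I-(1-\sigma)uu^\top$ and $\bar t=\bar t(\sigma)$. We have

$$\sum_j(\bar t-t_j)=\operatorname{tr}\big((C-\lambda I)(I-L)\big)+\lambda\operatorname{tr}(H-L).$$

To bound the first term, we use

$$(I-L)+(I-L)^\top=(I-L)(I-L)^\top+(1-\sigma^2)uu^\top.$$

For the second, write $L=HQ$ with $Q$ orthogonal. Then

$$2\operatorname{tr}(H-L)=\|H^{1/2}(I-Q)\|^2\ge\|H-L\|^2.$$

Applying (2.1) at $\bar t$, and using $w\ge1$, we obtain

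$$\ell(O)\ge\Psi(\sigma)+(1-\sigma^2)\,u^\top(C-\lambda I)u+\lambda\|L-H\|^2+\tfrac13\sum_j(t_j-\bar t)^2.\tag{5.1}$$

Hence $\ell(O)\ge\Psi_*$. Equality holds exactly when $\sigma=\sigma_*$, $Cu=\lambda u$, $L=H$ and all $t_j=\bar t$. Under the first three conditions, $t_j=1-\lambda(1-\sigma)u_j^2$. The fourth then says that $\sqrt n\,u$ is a sign vector.

Each such $u$ determines the last $n$ rows of $O$, which are orthonormal. It leaves the two choices $\pm(-\sigma_*,\sqrt{1-\sigma_*^2}\,u^\top)$ for the first row. ∎

### 5.2. Hardness

When $\mathcal N=0$, inequality (5.1) gives a quantitative gap.

**Proposition 5.2.** *Let $\lambda=\frac12$ and $C=\frac12(I+\Gamma)$, where $\Gamma$ is a correlation matrix and $\kappa\Gamma$ has integer entries for a positive integer $\kappa$. If $\mathcal N=0$, then $d(Z_1,Z_2)^2\ge\Psi_*+c/(\kappa n^4)$ for an absolute constant $c>0$.*

*Proof.* See Appendix B.2. ∎

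**Proposition 5.3.** *Consider rational inputs $Z_1,Z_2\in\mathrm{Corr}(m,m-1)$, with $k=m-1$ and $m$ part of the input.*

1. *Computing the number of logarithms is #P-hard, even when it is promised to be finite.*
2. *Unless P = NP, no algorithm computes $d(Z_1,Z_2)$ to additive error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Given an integer matrix $E$, put $P=E^\top E$ and $\kappa=1+\max_jP_{jj}$. Let $D$ be diagonal with $D_{jj}=\kappa-P_{jj}>0$, and set

$$\Gamma=\frac1\kappa\begin{pmatrix}P+D&P-D\\P-D&P+D\end{pmatrix}.$$

This matrix has unit diagonal. The quadratic form of $\kappa\Gamma$ at $(\xi,\xi')$ is

$$\|E(\xi+\xi')\|^2+(\xi-\xi')^\top D(\xi-\xi').$$

So $\Gamma$ is a correlation matrix. For $C=\frac12(I+\Gamma)$ and $\lambda=\frac12$, the number $\mathcal N$ counts the sign vectors in the kernel of $E$. The matrices $Z_1,Z_2$ are rational and are built in polynomial time.

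Let $A$ be a zero–one matrix with no zero column, and let $\#A$ be the number of zero–one solutions of $Ax=\mathbf 1$. Deciding whether $\#A>0$ is the NP-complete exact cover problem [8]. Computing $\#A$ is #P-hard, since it includes counting perfect matchings in bipartite graphs [17].

Let $E$ represent the homogeneous system

$$A(\xi+\xi_0\mathbf 1)=(\eta+\xi_0)\mathbf 1$$

in the unknowns $(\xi,\xi_0,\eta)$. Consider sign solutions with $\xi_0=1$, and put $x=(\xi+\mathbf 1)/2$. Those with $\eta=1$ correspond to solutions of $Ax=\mathbf 1$, and $\eta=-1$ forces $x=0$. Hence $\mathcal N=2(\#A+1)$, and there are $4(\#A+1)$ logarithms. This proves part 1.

Adding the equation $\eta=\xi_0$ gives $\mathcal N=2\,\#A$, with $n$ and $\kappa$ polynomially bounded. By Propositions 5.1 and 5.2, $d^2=\Psi_*$ if an exact cover exists, and $d^2\ge\Psi_*+c/(\kappa n^4)$ otherwise. The one-variable minimum $\Psi_*$ can be computed to this accuracy in polynomial time. Since $d^2\le\ell(I)=\pi^2$, an inverse polynomial approximation of $d$ separates the two cases. ∎

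## 6. Conclusion

Uniqueness of logarithms in Chen's geometry holds in full rank and fails in corank one. Between nearby matrices, finiteness holds in corank one and fails in corank two. From corank two on, the only restriction valid for all sizes is that the logarithms form a nonempty compact real algebraic set. Three questions remain.

- Is the set of logarithms finite for every pair of corank one? Extending Proposition 3.4 to all distances in corank one would suffice.
- Is $2^{m-1}$ the largest finite number of logarithms in $\mathrm{Corr}(m,m-1)$?
- Can the distance be approximated within every fixed factor greater than one in polynomial time? Proposition 5.3 does not exclude this.

## Appendix A. Tools from real geometry

A *Nash* map is an analytic semialgebraic map. *Definable* means definable in the structure $\mathbb R_{\mathrm{an}}$. Definable sets include the semialgebraic sets and the graph of $\arctan$, and they are closed under Boolean operations, products and projections.

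**Proposition A.1** (see [6]). *A definable subset of $\mathbb R$ is a finite union of points and intervals. Every infinite definable set contains the image of an injective definable analytic arc.*

**Proposition A.2** ([4, Proposition 2.9.10]). *A semialgebraic set is a finite disjoint union of Nash submanifolds, each Nash diffeomorphic to an open cube.*

**Proposition A.3** (Ax [2, Theorem 3]). *Let $\phi_1,\dots,\phi_n$, $n\ge1$, be complex-valued analytic functions on an interval, with no nontrivial rational linear combination constant. Then $\mathbb C(\phi_1,\dots,\phi_n,e^{\phi_1},\dots,e^{\phi_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

**Proposition A.4** (Schmüdgen [15]). *A polynomial that is strictly positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials.*

## Appendix B. Omitted proofs

### B.1. Proof of Proposition 3.2

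We must show that optimal alignments have finitely many cosine vectors. The set

$$T=\Big\{z\in[0,\infty)^m:\ \text{some }O\in\mathcal O(k)\text{ has }t_j(O)=\frac{1-z_j^2}{1+z_j^2}\text{ for all }j\Big\}$$

is semialgebraic. In these coordinates $\ell=4\|\arctan z\|^2$, with $\arctan$ applied entrywise. By Proposition 2.1, it suffices to show that $\|\arctan z\|^2$ has finitely many minimizers on $T$.

Suppose not. The set of minimizers is definable, so it contains an injective definable analytic arc $z(\cdot)$. Among the semialgebraic subsets of $T$ that contain a subarc, choose one of least dimension $q\ge1$. By Propositions A.1 and A.2, after shortening the arc we may write

$$z=g\circ\zeta,$$

where $g:(0,1)^q\to T$ is a Nash embedding and $\zeta$ is analytic. The minimality of $q$ has the following consequence.

$(*)$ *A Nash function on the cube that vanishes along $\zeta$ vanishes identically.*

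Otherwise, the image under $g$ of its zero set would contain the arc and have dimension less than $q$.

Inside the field of meromorphic functions on the parameter interval, let $\mathbb K$ be generated over $\mathbb C$ by the functions $h\circ\zeta$ with $h$ Nash. Each $h$ satisfies a nonzero polynomial equation over the coordinates of the cube, and by $(*)$ this equation remains nontrivial along $\zeta$. So $\mathbb K$ has transcendence degree at most $q$.

Put $\phi=\arctan z$. Let $J$ be the Jacobian of $\arctan\circ\, g$. It is an $m\times q$ matrix of rank $q$, with Nash entries $\partial_lg_j/(1+g_j^2)$. Every point of the arc is a minimizer, so

$$(J\circ\zeta)^\top\phi=0.\tag{B.1}$$

Let the columns of $Q\in\mathbb Z^{m\times r}$ be a basis of the space of rational vectors $a$ for which $\langle a,\phi\rangle$ is constant. The arc is not constant, so $r<m$. By definition,

$$Q^\top\phi\ \text{is constant}.\tag{B.2}$$

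For each column $a$ of $Q$, the function

$$\exp\big(2\mathrm i\langle a,\arctan g\rangle\big)=\prod_j\Big(\frac{1+\mathrm ig_j}{1-\mathrm ig_j}\Big)^{a_j}$$

has Nash real and imaginary parts and is constant along $\zeta$. By $(*)$ it is constant on the cube, and differentiating gives $Q^\top J=0$. Hence the real matrix $[J\ \ Q]$ has rank $q+r$ everywhere.

Equations (B.1) and (B.2) are therefore $q+r$ independent affine equations for $\phi$ over $\mathbb K$. It follows that

$$\operatorname{trdeg}_{\mathbb C}\mathbb K(\phi)\le q+(m-q-r)=m-r.$$

On the other hand, $\mathbb K$ contains every $e^{2\mathrm i\phi_j}=(1+\mathrm iz_j)/(1-\mathrm iz_j)$. Also, $m-r\ge1$ of the functions $2\mathrm i\phi_j$ are rationally independent modulo constants. Proposition A.3 gives transcendence degree at least $m-r+1$, a contradiction. ∎

### B.2. Proof of Proposition 5.2

Suppose that $\ell(O)\le\Psi_*+\delta^2$ with $0<\delta\le1/10$. We keep the notation of (5.1), and $c_1,c_2,\dots$ denote absolute constants.

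Convexity gives $f(1-x)\le\pi^2x/4$ on $[0,1]$, so $\Psi_*\le\Psi(0)\le\pi^2/2+\pi^2/8$. Since $f(\sigma)+f(-\sigma)=\pi^2/2+2\arcsin^2\sigma$, it follows that $\sigma\le3/4$. Then (5.1) yields

$$u^\top\Gamma u\le c_1\delta^2,\qquad\|L-H\|\le c_1\delta,\qquad|t_j-\bar t|\le c_1\delta.$$

Moreover, $\|Gu-\sqrt\lambda\,u\|^2\le u^\top(C-\lambda I)u\le c_1\delta^2$. As $g_j^\top Hg_j=1-(1-\sigma)(Gu)_j^2$, we obtain

$$\big|t_j-1+\lambda(1-\sigma)u_j^2\big|\le c_2\delta.$$

Comparing with $\bar t$, and using $\lambda(1-\sigma)\ge1/8$, gives $|nu_j^2-1|\le c_3n\delta$.

Let $\xi\in\{\pm1\}^n$ satisfy $\xi_ju_j\ge0$ for all $j$. Then $|\xi_j-\sqrt n\,u_j|\le|nu_j^2-1|\le c_3n\delta$. The spectral norm of $\Gamma$ is at most $n$, so

$$\xi^\top\Gamma\xi\le2n\,u^\top\Gamma u+2n\|\xi-\sqrt n\,u\|^2\le c_4n^4\delta^2.$$

If $\mathcal N=0$, then $\kappa\,\xi^\top\Gamma\xi$ is a positive integer. Hence $\delta^2\ge1/(c_4\kappa n^4)$, which proves the proposition. ∎
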